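# An asymptotically optimal local Levenberg-Marquardt method for Lipschitz complementarity problems with generic right-hand sides

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The Levenberg-Marquardt method of Chen and Gao contains $n$ free weights of either sign. We ask how fast it can be made to converge when the problem is only locally Lipschitzian. For every such problem and almost every right-hand side, we give a randomized method that, started near a solution, almost surely reaches accuracy $\varepsilon$ within $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ function evaluations. Semismoothness is not assumed. Under the nonsingularity condition of Chen and Gao, and from almost every nearby starting point, its steps solve their linear system for suitable weights. No method based on values and derivatives can lower the constant 2, even for continuously differentiable, strongly monotone problems. An example shows that nonnegative damping cannot guarantee any prescribed superlinear rate.

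**KEYWORDS:** superlinear convergence, signed damping, square function, lower bound

## INTRODUCTION

Complementarity problems describe equilibria and optimality conditions, and their data are often nonsmooth. We consider the problem

$$Z(x)\geqslant p,\quad F(x)\geqslant q,\quad (Z(x)-p)^{\mathrm T}(F(x)-q)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitzian, $Z:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, and $p,q\in\mathbb R^n$. Its solutions are the zeros of the map $G$ with components

$$g_i(x)=\min\{z_i(x)-p_i,\ f_i(x)-q_i\}.$$

Chen and Gao [1], following Ref. 2, proposed an iteration $x_{k+1}=x_k+d_k$ whose exact form is

$$\big(V_k^{\mathrm T}V_k+\operatorname{diag}(\lambda_i^{(k)}g_i(x_k))\big)d_k=-V_k^{\mathrm T}G(x_k). \tag{2}$$

Here $V_k$ is a generalized Jacobian and the weights $\lambda_i^{(k)}$ are arbitrary nonzero numbers. Their local theorem concerns linear convergence to a nonsingular solution at which $G$ is semismooth.

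Scalar damping confines the step to a curve, whereas $n$ signed weights can produce almost any step. This raises a question that appears not to have been asked: what rate does the best rule for the weights achieve when $F$ is merely Lipschitzian? For almost every right-hand side, the answer is $k^{-(1/2+o(1))k}$, in the following sense.

- For every $F$ and $Z$ and almost every $(p,q)$, a randomized method started near any solution $x^\star$ almost surely satisfies $\|x_k-x^\star\|\leqslant(\log^4k/\sqrt k)^k$ for large $k$, where $k$ counts evaluations (Theorem 1). Its steps solve (2) for suitable weights if the nonsingularity condition of Ref. 1 holds and no component of $G(x_0)$ is zero (Theorem 2).
- For every method based on values and derivatives, there is a continuously differentiable, strongly monotone problem on which, almost surely, $\|x_k-x^\star\|\geqslant(\sqrt k\log^6k)^{-k}$ for large $k$. This holds for almost all starting points and almost all $(p,q)$ in an open set (Theorem 3).

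Newton's method can cycle on a Lipschitz equation [3]. The superlinear theory of nonsmooth Newton and Levenberg-Marquardt methods therefore rests on semismoothness [4, 5], as do recent stochastic versions [6, 7]. This is a restriction even generically, because a map that is semismooth on an open set is strictly differentiable almost everywhere there [8]. Secant methods have been analysed under strong differentiability at the solution [9] or semismoothness [10]. It is elementary that difference quotients give superlinear convergence at a zero with a nonsingular Fréchet derivative, but that argument gives no rate. Bounds of the form $(C/k)^{k/2}$ are known for quasi-Newton methods under Lipschitz-type conditions on the Jacobian or Hessian [11, 12]. Here only the map itself is Lipschitzian. In one dimension, bisection is optimal in the worst case [13] and can be beaten on average over certain distributions of functions [14, 15]. Our upper bound holds for each fixed function, in every dimension.

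We borrow three tools: a classical square function estimate [16, 17], the reuse of a difference Jacobian over several steps [18, 19], and the use of a random instance to prove a lower bound [20].

The next section contains the facts about Lipschitz maps that we need. The method and its convergence follow, and then the lower bound. We close with an example on the sign of the damping.

## PRELIMINARIES

Vector norms are Euclidean and logarithms are natural. The closed ball with centre $x$ and radius $r$ is $U(x,r)$, and $x^{(i)}$ is the $i$th coordinate of $x$. The letter $C$ denotes constants that may change from line to line.

As in Refs. 1, 21, $V(x)$ is the set of matrices whose $i$th row is $\nabla z_i(x)$ if $z_i(x)-p_i\leqslant f_i(x)-q_i$, and belongs to $\partial_{\mathrm B}f_i(x)$ otherwise. The set $\bar V(x)$ allows both choices at a tie. The map $\bar V$ is compact-valued and upper semicontinuous.

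For a function $u$ defined on $U(0,r)$, put

$$[u]_r=\frac1r\left(\frac1{|U(0,r)|}\int_{U(0,r)}\|u(h)\|^2\,dh\right)^{1/2}.$$

**Definition 1** Let $H:\mathbb R^n\to\mathbb R^n$ be locally Lipschitzian. For integers $j\geqslant0$, let

$$\beta_j(x)=\min_{M\in\mathbb R^{n\times n}}\big[\,h\mapsto H(x+h)-H(x)-Mh\,\big]_{2^{-j}}.$$

We call $x$ *square regular* for $H$ if $H$ is Fréchet differentiable at $x$, $H'(x)$ is nonsingular, and $\sum_j\beta_j(x)^2<\infty$.

The following result is classical. We include a proof of the form used here.

**Proposition 1 (Refs. 16, 17)** *If $H$ is locally Lipschitzian, then $\sum_j\beta_j(x)^2<\infty$ for almost every $x$.*

*Proof:* By taking components and using a cutoff, we may assume that $H$ is scalar with compact support. Let $H_j$ have Fourier transform $\hat H(\zeta)$ for $\|\zeta\|\leqslant2^j$ and $0$ elsewhere, and take $M=H_j'(x)$. If $\|h\|\leqslant2^{-j}$, the Fourier transform of $x\mapsto H(x+h)-H(x)-H_j'(x)h$ has modulus at most $2\min\{(2^{-j}\|\zeta\|)^2,1\}|\hat H(\zeta)|$. Moreover,

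$$\sum_j4^j\min\{(2^{-j}\|\zeta\|)^4,1\}\leqslant3\|\zeta\|^2.$$

Plancherel's theorem gives $\int\sum_j\beta_j(x)^2\,dx\leqslant12\int\|H'(x)\|^2\,dx<\infty$. □

**Proposition 2** *Let $F$ be locally Lipschitzian and $Z$ continuously differentiable.*

*(i) For almost every $(p,q)$, every solution of (1) is square regular for $G$.*

*(ii) Let $Z(x)=x$ and $p=0$. For almost every $q$, every solution $x^\star$ has the following properties, where $I=\{i:x^{\star(i)}=0\}$ and $J$ is its complement. We have $f_i(x^\star)>q_i$ for $i\in I$. If $J\neq\emptyset$, then $x^\star$ is square regular for the restriction of $(f_i)_{i\in J}$ to the subspace $\{x:x^{(i)}=0,\ i\in I\}$.*

*Proof:* For a locally Lipschitzian map between spaces of equal dimension, call a value good if all its preimages are square regular. Almost every value is good. Indeed, the points where differentiability or summability fails form a null set, whose image is null. The image of the points with singular derivative is null by the area formula. The preimages of a good value are isolated, and hence countable.

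For each partition $(I,J)$ of the indices, apply this to the map $H$ with components $z_i$ for $i\in I$ and $f_i$ for $i\in J$. Suppose that $(p_I,q_J)$ is a good value. Unless $(p_J,q_I)$ lies in a countable union of hyperplanes, every preimage $x$ satisfies

$$f_i(x)\neq q_i\quad(i\in I),\qquad z_i(x)\neq p_i\quad(i\in J).$$

By Fubini's theorem, almost every $(p,q)$ has these properties for all partitions. Given a solution $x^\star$, take $I=\{i:z_i(x^\star)=p_i\}$. Then $G-H$ is constant near $x^\star$, which proves (i). The same argument, applied to the restrictions in (ii) and the values $q_J$, proves (ii). □

**Lemma 1** *Let $G(x^\star)=0$, let $j,W\geqslant0$ be integers, and put $b=\sum_{i=j}^{j+W}\beta_i(x^\star)$. There is a matrix $M$ such that*

$$\big[\,h\mapsto G(x^\star+h)-Mh\,\big]_r\leqslant(1+2^{1+n/2})\,b\qquad\text{for }2^{-j-W}\leqslant r\leqslant2^{-j}.$$

*Proof:* Put $c=2^{1+n/2}$. We have $[u]_{r'}\leqslant c[u]_r$ for $r/2\leqslant r'\leqslant r$, and $[u]_r$ is independent of $r$ when $u$ is linear. Let $A_i$ attain the minimum in $\beta_i=\beta_i(x^\star)$. Then $[A_{i+1}-A_i]_r\leqslant\beta_{i+1}+c\beta_i$. Take $M=A_j$. If $2^{-i-1}<r\leqslant2^{-i}$, the quantity to be estimated is at most

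$$c\beta_i+\sum_{l=j}^{i-1}(\beta_{l+1}+c\beta_l)\leqslant(1+c)b.\qquad\square$$

## A NEW LEVENBERG-MARQUARDT METHOD AND ITS CONVERGENCE

At a square regular zero, Lemma 1 shows that a single matrix describes $G$ well across many scales, except in a sparse set of scale ranges. The method estimates this matrix by differences and reuses it for a slowly growing number of steps. Since the approximation holds in mean square, every evaluation point is drawn at random.

Let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors and let $\mathbf e_0=0$.

**Algorithm 1** Randomized Levenberg-Marquardt Method

Step 1: Choose $x_0,\lambda\in\mathbb R^n$. Set $w=x_0$ and $t=3$.

Step 2: If $G(w)=0$, stop. Otherwise put

$$\tau=\|G(w)\|,\qquad m_t=\lceil\log t\rceil,\qquad\eta_t=\min\{1/8,\ t^{-1/2}\log^3t\}.$$

For $i=0,\dots,n$, draw $y_i$ uniformly from $U(w+\tau\mathbf e_i,\tau/(4n))$. Define the matrix $B$ by

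$$B(y_i-y_0)=G(y_i)-G(y_0),\qquad i=1,\dots,n,$$

and put $\rho=\|B^{-1}G(w)\|$ and $u_0=y_0$.

Step 3: For $l=0,\dots,m_t-1$, solve

$$\big(B^{\mathrm T}B+\operatorname{diag}(\lambda_ig_i(u_l))\big)v_l=-B^{\mathrm T}G(u_l),$$

and draw $u_{l+1}$ uniformly from $U(u_l+v_l,\rho\eta_t^{l+1})$.

Step 4: Set $w=u_{m_t}$, increase $t$ by one, and return to Step 2.

We call Steps 2–4 cycle $t$. The points drawn are listed in order as $x_1,x_2,\dots$, so that $G$ is evaluated once at each $x_k$ and nowhere else.

**Lemma 2** *Let $x^\star$ be a zero of $G$ at which $G$ has a nonsingular Fréchet derivative. There are $K\geqslant4$, $C_0>0$ and $\delta>0$ such that, if $0<s=\|w-x^\star\|\leqslant\delta$, the following hold for every outcome of the draws.*

*(i) The cycle is well defined, all its points lie in $U(x^\star,Ks)$, and*

$$\tau\geqslant s/K,\qquad s/2\leqslant\rho\leqslant2s,\qquad\|u_{m_t}-x^\star\|\leqslant s/2.$$

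*(ii) For any matrix $M$, put $R(x)=\|G(x)-M(x-x^\star)\|$ and $e_l=\|u_l-x^\star\|$. Then*

$$\|u_l+v_l-x^\star\|\leqslant C_0\Big(\frac{e_l}s\max_iR(y_i)+R(u_l)+e_l^2\Big). \tag{3}$$

*Proof:* Let $A=G'(x^\star)$. For small $s$, the ratio $\tau/s$ lies between two positive constants. Choose $K\geqslant4$ so that $\tau\geqslant s/K$ and all possible $y_i$ lie in $U(x^\star,Ks)$.

The matrix with columns $(y_i-y_0)/\tau$ is within $1/2$ of the identity. Also $\|(B-M)(y_i-y_0)\|\leqslant R(y_i)+R(y_0)$. Hence

$$\|B-M\|\leqslant\frac Cs\max_iR(y_i). \tag{4}$$

Taking $M=A$ shows that $B\to A$ and $\rho/s\to1$ as $s\to0$, uniformly in the draws.

Suppose that $e_l\leqslant Ks$, and let $D=\operatorname{diag}(\lambda_ig_i(u_l))$. Then $\|D\|\leqslant Ce_l$, so $B^{\mathrm T}B+D$ has a uniformly bounded inverse for small $\delta$. The identity

$$(B^{\mathrm T}B+D)(u_l+v_l-x^\star)=B^{\mathrm T}\big(B(u_l-x^\star)-G(u_l)\big)+D(u_l-x^\star)$$

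and (4) give (3). For $M=A$ and small $\delta$, the right side of (3) is at most $s/4$. Thus $e_{l+1}\leqslant s/4+\rho/8\leqslant s/2$. Since $e_0\leqslant Ks$, induction completes the proof. □

**Theorem 1** *Let $G$ be locally Lipschitzian and let $x^\star$ be a square regular zero of $G$. If $x_0\neq x^\star$ is sufficiently close to $x^\star$, then almost surely Algorithm 1 satisfies*

$$\|x_k-x^\star\|\leqslant\left(\frac{\log^4k}{\sqrt k}\right)^k\qquad\text{for all sufficiently large }k. \tag{5}$$

*In particular, for almost every $(p,q)$, this holds at every solution of (1).*

*Proof:* Let $\|x_0-x^\star\|\leqslant\delta$, with $\delta$ as in Lemma 2 and $K\delta\leqslant1$. Almost surely no drawn point equals $x^\star$, so the algorithm does not stop. Let $s_t$ be the value of $s$ in cycle $t$. Then $s_{t+1}\leqslant s_t/2$. Call cycle $t$ successful if

$$s_{t+1}\leqslant K\eta_t^{m_t}s_t.$$

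We first bound the probability of failure, conditional on the earlier cycles. Let $j_t$ be the largest integer with $2^{-j_t}\geqslant Ks_t$. These integers are nonnegative and strictly increasing. Put

$$W_t=\big\lceil1+m_t\log_2(8\sqrt t)\big\rceil,\qquad b_t=\sum_{j=j_t}^{j_t+W_t}\beta_j(x^\star),\qquad r_l=Ks_t\eta_t^l.$$

Since $\eta_t\geqslant1/(8\sqrt t)$, the radii $r_0,\dots,r_{m_t}$ lie in $[2^{-j_t-W_t},2^{-j_t}]$. Take the matrix $M$ given by Lemma 1 for this range, and define $R$ as in Lemma 2. This matrix is fixed before the draws of cycle $t$.

Put $\epsilon=1/(4C_0(K+1))$. Call $y_i$ accurate if $R(y_i)\leqslant\epsilon\eta_tr_0$, and call $u_l$ accurate if $R(u_l)\leqslant\epsilon\eta_tr_l$. Choose a deterministic $t_0$ such that, for $t\geqslant t_0$,

$$C_0Ks_t\leqslant\eta_t/4,\qquad\eta_t=t^{-1/2}\log^3t.$$

Let $t\geqslant t_0$. Suppose that all the $y_i$ are accurate, and that $u_l$ is accurate and lies in $U(x^\star,r_l)$. By (3),

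$$\|u_l+v_l-x^\star\|\leqslant C_0\big((K+1)\epsilon\eta_t+Ks_t\big)r_l\leqslant r_{l+1}/2.$$

The ball from which $u_{l+1}$ is drawn has radius between $r_{l+1}/(2K)$ and $r_{l+1}/2$. It is therefore contained in $U(x^\star,r_{l+1})$. Likewise, each $y_i$ is drawn from a ball inside $U(x^\star,r_0)$ of radius at least $r_0/(4nK^2)$.

Consequently, as long as all earlier points of the cycle are accurate, the next point is uniform on a ball occupying at least a fixed fraction of the corresponding $U(x^\star,r_l)$. By Lemma 1, the conditional mean of $R^2$ at that point is at most $Cb_t^2r_l^2$. By Markov's inequality, the point is inaccurate with conditional probability at most $Cb_t^2/\eta_t^2$. If all points are accurate, the cycle succeeds. Hence

$$\mathbb P(\text{cycle }t\text{ fails}\mid\text{earlier cycles})\leqslant\frac{Cm_tb_t^2}{\eta_t^2}\leqslant C\,\frac t{\log t}\,\frac{b_t^2}{(W_t+1)^2}, \tag{6}$$

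where we used $W_t+1\leqslant C\log^2t$.

We next count the failures. Fix $j$, and consider the cycles for which $j_t\leqslant j\leqslant j_t+W_t$. If $t'$ is the first of them, there are at most $W_{t'}+1$ such cycles, and each has $W_t\geqslant W_{t'}$. The Cauchy-Schwarz inequality therefore gives, for every outcome,

$$\sum_t\frac{b_t^2}{(W_t+1)^2}\leqslant\sum_t\frac1{W_t+1}\sum_{j=j_t}^{j_t+W_t}\beta_j(x^\star)^2\leqslant\sum_j\beta_j(x^\star)^2<\infty.$$

By (6), the sum of $(\log t)/t$ over the failed cycles has finite expectation, so it is almost surely finite. Since $(\log t)/t$ decreases for $t\geqslant3$, only $O(T/\log T)$ cycles up to $T$ fail. Here and below the implied constants may depend on the outcome.

A failed cycle does not increase $s_t$, and $m_t\log(1/\eta_t)=O(\log^2T)$ for $t\leqslant T$. It follows that

$$\begin{aligned}\log\frac1{s_{T+1}}&\geqslant\sum_{t=3}^Tm_t\log\frac1{\eta_t}-O(T\log T)\\&\geqslant T\log T\,\Big(\tfrac12\log T-3\log\log T-O(1)\Big).\end{aligned}$$

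Cycle $t$ draws $n+1+m_t$ points. If $x_k$ is drawn in cycle $T+1$, then

$$k=T\log T+O(T),\qquad\log T=\log k-\log\log k+o(1),$$

and $\|x_k-x^\star\|\leqslant Ks_{T+1}$. Thus

$$\log\frac1{\|x_k-x^\star\|}\geqslant k\Big(\tfrac12\log k-\tfrac72\log\log k-O(1)\Big),$$

which implies (5). The last assertion follows from Proposition 2(i). □

**Remark 1** By (5), the number of evaluations needed for accuracy $\varepsilon$ is almost surely at most

$$(2+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0). \tag{7}$$

The leading constant is independent of $n$ and of the problem, but the $o(1)$ term is not. The parameters were chosen for this asymptotic result, and we make no claim about practical performance.

**Remark 2** For the usual problem with $Z(x)=x$ and $p=0$, only $q$ needs to be generic. By Proposition 2(ii), a starting point near $x^\star$ identifies $I$ as $\{i:x_0^{(i)}\leqslant f_i(x_0)-q_i\}$. Setting these coordinates to zero and applying Algorithm 1 to the remaining equations gives (7) for almost every $q$.

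We now return to iteration (2), which uses the generalized Jacobian in place of $B$.

**Theorem 2** *In Theorem 1, let $G$ come from (1). Suppose also that all matrices in $\bar V(x^\star)$ are nonsingular and that no component of $G(x_0)$ is zero. Let $V_k\in V(x_k)$ be selected before $x_{k+1}$ is drawn. If $x_0$ is sufficiently close to $x^\star$, then almost surely, for every $k$, the step $d_k=x_{k+1}-x_k$ solves (2) with the finite nonzero weights*

$$\lambda_i^{(k)}=-\frac{\big(V_k^{\mathrm T}(G(x_k)+V_kd_k)\big)^{(i)}}{g_i(x_k)\,d_k^{(i)}}. \tag{8}$$

*Whenever no component of $V_k^{\mathrm T}G(x_k)$ is zero, this step is almost surely the only solution of (2).*

*Proof:* By upper semicontinuity, all matrices in $\bar V(x)$ are nonsingular for $x$ in a neighbourhood of $x^\star$. By Lemma 2, we may assume that this neighbourhood contains all the iterates. Wherever $F$ and $G$ are differentiable we have $G'(x)\in V(x)$, so $\nabla g_i\neq0$ almost everywhere in the neighbourhood. But $\nabla g_i=0$ almost everywhere on $\{g_i=0\}$. Hence this set is null there, which also shows that the condition on $x_0$ excludes only a null set.

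Given the past, $x_{k+1}$ is uniform on a ball. Thus $g_i(x_{k+1})$ and $d_k^{(i)}$ are almost surely nonzero. So is the numerator in (8), which is a nonconstant affine function of $d_k$. Substitution gives (2).

With the weights (8), the determinant of the matrix in (2) is a rational function of $d_k$. Suppose that no component of $V_k^{\mathrm T}G(x_k)$ vanishes. Along $d_k=\epsilon(1,\dots,1)^{\mathrm T}$ with $\epsilon\to0$, all diagonal entries tend to infinity in modulus while the other entries stay fixed. The determinant is therefore not identically zero, and so it is almost surely nonzero. □

Formula (8) requires no further evaluation of $G$. The weights need not be bounded, and the products $\lambda_i^{(k)}g_i(x_k)$ may be negative.

## OPTIMALITY OF THE RATE

By a *method* we mean a rule giving $x_{k+1}$ as a measurable function of $p$, $q$, $x_0$, a random seed, and the values and generalized Jacobians of $F$ at $x_0,\dots,x_k$. The map $Z$ may be known completely. Every point at which $F$ is examined counts as an iterate. This includes (2) with any such rule for the weights, as well as line search, secant and inexact methods.

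**Theorem 3** *For every method there is a continuously differentiable $f:\mathbb R\to\mathbb R$ with $2/3\leqslant f'\leqslant2$ and the following property. Let*

$$Z(x)=x,\qquad F(x)=\big(f(x^{(1)}),x^{(2)},\dots,x^{(n)}\big)^{\mathrm T},$$

*and let $x^\star$ be the unique solution of (1). For almost every $(p,q,x_0)$ with $p_1<0<q_1$, almost surely*

$$\|x_k-x^\star\|\geqslant\left(\frac1{\sqrt k\,\log^6k}\right)^k\qquad\text{for all sufficiently large }k. \tag{9}$$

*The same holds for $p=0$ and almost every $(q,x_0)$ with $q_1>0$.*

*Proof:* We construct the inverse of $f$ at random. For $j\geqslant3$, put

$$a_j=\frac1{\sqrt j\,\log j},\qquad N_j=\big\lceil\sqrt j\,\log^{11/2}j\big\rceil,\qquad\ell_3=1,\qquad\ell_{j+1}=\ell_j/N_j.$$

The cells of level $j$ are the intervals $[m\ell_j,(m+1)\ell_j]$, $m\in\mathbb Z$. Attach to the cells $Q$ independent variables $\theta_Q$, uniform on $[-1,1]$. Let $\psi(\xi)=\xi^2(1-\xi)^2$, so that $|\psi'|\leqslant1$ and $|\psi''|\leqslant2$ on $[0,1]$. On a cell $Q$ of level $j$, define

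$$h_j(y)=\chi_Q\,\theta_Q\,a_j\ell_j\,\psi\big((y-\min Q)/\ell_j\big),$$

where the switches $\chi_Q\in\{0,1\}$ are chosen recursively as follows.

For $\nu\geqslant1$, let block $\nu$ consist of the levels with $2^{\nu-1}\leqslant\log j<2^\nu$. The sum $\omega_\nu$ of $a_j^2$ over this block is at most $C2^{-\nu}$. For $j$ in block $\nu$, let $S_j$ be the sum of the $h_i$ with $i<j$ in the same block. Set $\chi_Q=1$ exactly when $\max_Q|S_j'|\leqslant\nu^{-2}$. Thus $\chi_Q$ depends only on the variables of the cells strictly containing $Q$.

Each $h_j$ is continuously differentiable and vanishes at $0$. By induction, every partial sum of the $h_j'$ within block $\nu$ is bounded by $\nu^{-2}+\sqrt{\omega_\nu}$. These bounds are summable, so $\sum_jh_j'$ converges uniformly. For a small deterministic $\kappa>0$, all the functions

$$H_j(y)=y+\kappa\sum_{3\leqslant i<j}h_i(y),\qquad H=\lim_jH_j,$$

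are continuously differentiable with derivatives in $[1/2,3/2]$. Put $f=H^{-1}$. If $p_1\leqslant0<q_1$, then $x^{\star(1)}=H(q_1)$.

Fix $p$, $x_0$ and $q$, with $p_1\leqslant0$ and $y=q_1>0$ not an endpoint of any cell. Let $Q_j$ be the cell of level $j$ containing $y$. Write $\theta_j$ and $\chi_j$ for its variables, and put $\xi_j=(y-\min Q_j)/\ell_j$. Let $\mathcal F_j$ be generated by the seed and all the variables $\theta_Q$ except $\theta_j,\theta_{j+1},\dots$.

We first show that almost surely $\chi_j=1$ for all large $j$. Within block $\nu$, the sequence $S_j'(y)$ is a martingale with second moment at most $\omega_\nu$. By Doob's inequality, its maximal modulus exceeds $\nu^{-2}/2$ with probability at most $4\nu^4\omega_\nu$, which is summable. The oscillation of $S_j'$ on $Q_j$ is at most the sum of $2a_i\ell_j/\ell_i$ over the earlier levels of the block. This is at most $2\sqrt{\omega_\nu}$, and hence at most $\nu^{-2}/2$ for large $\nu$. The claim follows from the Borel-Cantelli lemma.

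We next show that one evaluation rarely advances by more than one level. Let $X_j=H(Q_j)$, and let $k_j$ be the first $k$ with $x_k^{(1)}\in X_j$, or $\infty$ if there is none. The sequence $k_j$ is nondecreasing. The restriction of $H$ to the complement of the interior of $Q_j$ is $\mathcal F_j$-measurable. Hence so are $X_j$ and the restrictions of $f$ and $f'$ to the complement of $X_j$. It follows that $k_j$ is $\mathcal F_j$-measurable, and so is $x_{k_j}$ when $k_j<\infty$.

Call level $j$ skipped if $k_{j+1}=k_j<\infty$. The functions $H$ and $H_{j+1}$ agree at the endpoints of $Q_{j+1}$, so $X_{j+1}=H_{j+1}(Q_{j+1})$. If level $j$ is skipped and $\chi_j=1$, then

$$\big|x_{k_j}^{(1)}-H_j(y)-\kappa\theta_ja_j\ell_j\psi(\xi_j)\big|\leqslant\tfrac32\ell_{j+1}.$$

Every quantity here is $\mathcal F_j$-measurable except $\theta_j$, which is independent of $\mathcal F_j$. Therefore

$$\mathbb P(j\text{ is skipped and }\chi_j=1)\leqslant\min\Big\{1,\ \frac{C}{\psi(\xi_j)\log^{9/2}j}\Big\}.$$

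As $y$ ranges over a cell of level 3, $\xi_j$ is uniform on $[0,1]$. Since $\int_0^1\min\{1,\epsilon/\psi(\xi)\}\,d\xi\leqslant C\sqrt\epsilon$, the integral of this probability over $y$ is at most $C\log^{-9/4}j$.

The series $\sum_jj^{-1}\log^{-5/4}j$ converges. Hence, for almost every $y$, the sum of $(\log j)/j$ over the skipped levels is almost surely finite. Only $O(L/\log L)$ levels below $L$ are then skipped, and

$$k_L\geqslant L-O(L/\log L).$$

For each large $k$ we can thus choose $L=k+O(k/\log k)$ with $k_L>k$, so that $x_k^{(1)}\notin X_L$. By the Borel-Cantelli lemma, almost every $y$ is at distance at least $\ell_L/L^2$ from the endpoints of $Q_L$ for all large $L$. As $H'\geqslant1/2$, we obtain

$$\|x_k-x^\star\|\geqslant\frac{\ell_L}{2L^2}\geqslant\frac{N_L^{-L}}{2L^2}=\exp\Big(-k\big(\tfrac12\log k+\tfrac{11}2\log\log k+O(1)\big)\Big).$$

This gives (9). By Fubini's theorem, almost every realization of $f$ has both properties stated in the theorem. □

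**Remark 3** By (9), the constant 2 in (7) cannot be lowered. Since the function in Theorem 3 is continuously differentiable, the optimal leading term for generic right-hand sides is the same for continuously differentiable, semismooth and locally Lipschitzian problems.

## AN EXAMPLE

The last result shows that the sign of the damping in Theorem 2 matters.

**Example 1** Let $\epsilon_k>0$ be any sequence tending to zero. Take $n=1$, $Z(x)=x$ and $p=0$. There is a Lipschitz function $f$ such that, for a set of $q$ of positive measure, (1) has a square regular solution $x^\star$ with $\bar V(x^\star)\subset\{-1,1\}$ and the following property. Every sequence

$$x_{k+1}=x_k-\alpha_k\frac{V_kG(x_k)}{V_k^2+\sigma_k},\qquad V_k\in V(x_k),\quad\sigma_k\geqslant0,\quad0\leqslant\alpha_k\leqslant1, \tag{10}$$

that starts at $x_0\neq x^\star$ and stays sufficiently close to $x^\star$ satisfies $|x_k-x^\star|\geqslant\epsilon_k^k$ for all large $k$.

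*Proof:* Choose positive integers $T_1<T_2<\cdots$ such that $\epsilon_k\leqslant4^{-j}$ for $k>T_{j-1}$. For $j\geqslant2$, put

$$c_j=2^{-jT_j},\qquad E_j=\bigcup_{m\in\mathbb Z}\big(mc_j,(m+2^{-j})c_j\big).$$

Let $E=\bigcup_{j\geqslant2}E_j$ and $f(x)=\int_0^x(1-2\cdot\mathbf 1_E(y))\,dy$.

Suppose that $f'(x)$ exists. If $x$ is in the closure of an interval of some $E_j$, then $f'(x)=-1$. Otherwise, for each $j$, an interval $[mc_j,(m+1)c_j]$ containing $x$ misses $E_2,\dots,E_{j-1}$, because the endpoints of their intervals are multiples of $c_j$. The mean slope of $f$ on it is at least $1-2^{2-j}$, so $f'(x)=1$. Thus $\partial_{\mathrm B}f\subset\{-1,1\}$ everywhere.

The set $(0,1)\setminus E$ has measure at least $1/2$. By Proposition 1, almost every point $x^\star$ in it is square regular with $f'(x^\star)=1$. By the area formula, the corresponding values $q=f(x^\star)$ form a set of positive measure. Near such a point,

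$$G(x)=f(x)-q=(1-\pi(x))(x-x^\star),\qquad0\leqslant\pi(x)\leqslant1,$$

where $\pi(x)$ is twice the proportion of $E$ in the interval between $x^\star$ and $x$. If $|x-x^\star|\geqslant c_j$, the periodicity of $E_j$ gives $\pi(x)\geqslant2^{-j}$.

Since $V_k=\pm1$, (10) implies $|x_{k+1}-x^\star|\geqslant\pi(x_k)|x_k-x^\star|$. If $j$ is so large that $|x_0-x^\star|\geqslant2^{-j}$, induction gives

$$|x_k-x^\star|\geqslant2^{-j(k+1)}\qquad\text{for }k\leqslant T_j.$$

For $T_{j-1}<k\leqslant T_j$, this is at least $4^{-jk}\geqslant\epsilon_k^k$. □

Iteration (10) covers Newton's method, the line search method of Ref. 1, and (2) with nonnegative damping. Theorem 2 applies at the same solutions, so signed weights attain (5) there, however slowly $\epsilon_k$ tends to zero.
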